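\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\w}{\widehat}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemme}{Lemma}[section]

\title{Optimal classification of Multivariate Hawkes Processes paths\\
below the support recovery threshold}
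\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many labeled paths are needed to classify
$M$-dimensional linear Hawkes processes observed on a fixed time interval. The classes have
unknown baselines and unknown adjacency matrices with bounded row and column sums, and they
lie at distance at least $\Delta$ from each other. Without any sparsity assumption, order
$M^2\Delta^{-4}\log\log(1/\varepsilon)$ paths per class are necessary and sufficient to reach
a small error $\varepsilon$, down to a fixed power of the Bayes risk. We also find the optimal
order when the matrices are sparse. If $\Delta^2$ is proportional to $M$, the sample size does
not depend on the dimension. The minimax risk with $n$ paths per class is then
$\exp(-\exp(\Theta(n)))$ for $n$ up to order $\log M$, a range in which no method can guarantee
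to find a positive fraction of the edges. The upper bound is attained by a polynomial-time
classifier that adapts to the sparsity, the separation and the target error. It needs no
incoherence, eigenvalue, minimum signal or stability condition.
\end{abstract}

\section{Introduction}

Event sequences recorded on a network, such as spike trains or messages, are commonly modeled
by a multivariate Hawkes process (MHP). In supervised classification, each of $K$ classes has
its own baselines and its own adjacency matrix, and a new path must be labeled from a few
examples of each class. The dimension $M$ is often large, and labeled paths are scarce.

\citet{DDLS} address this problem by recovering the support of each adjacency matrix with the
Lasso and refitting a classifier on it. For matrices with $s$ non-zero entries and $n$ paths,
they bound the excess risk by a multiple of $\sqrt{(M+s)\log(nM)/n}$. This calls for sparse
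networks and for more paths than nodes. It leaves open whether either is necessary, and
whether the networks have to be learned at all in order to tell their paths apart.

We answer these questions by computing the sample complexity of the problem. Let $\Delta$ be
the separation between the classes, in a distance for which the Bayes risk is
$\exp(-\Theta(\Delta^2))$. The number of paths per class needed to reach the error $e^{-L}$,
for $1\lesssim L\lesssim\Delta^2\lesssim\min(s,M)$, is of order
\begin{equation}\label{eq:nstar}
n^*(L):=\frac{\bar s}{\Delta^2}\log\Big(\frac{eM^2L}{\bar s\Delta^2}\Big)+\frac{ML}{\Delta^4},
\qquad \bar s:=\min\Big(s,\frac{M^2}{\Delta^2}\Big).
\end{equation}

\paragraph{Related works.}
The model goes back to \citet{H71}. Classification of its paths was studied by \citet{DDS} in
dimension one and by \citet{DDLS} in high dimension; \citet{Lac} provides software. Fast rates
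for scalar Ornstein--Uhlenbeck paths are obtained by \citet{MR}. These guarantees concern
sample sizes at which the model can be estimated.

Penalized estimators of a MHP are analyzed by \citet{HRR} and \citet{BBGM}. From one long
trajectory, \citet{MS} recover sparse networks in a time polylogarithmic in $M$, and
\citet{Lin} show that the order $\log M$ is optimal for a class of networks with fixed
in-degree and coupling. Our classifier succeeds with much less data.

For Gaussian vectors, it is known that classification can succeed when feature selection
fails. \citet{IPT} and \citet{DJ} describe asymptotic boundaries for sparse mean shifts; see
\citet{MK} for several classes and \citet{WWY} for unequal precision matrices. From this line
of work we take the idea of a threshold that lets many false features through. Our
Lemma~\ref{lem:prior} is a network counterpart of the second moment bound in Theorem~3.2 of
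\citet{IPT}. Classification without estimation is also studied for discrete and nonparametric
models by \citet{HM} and \citet{GP}. For networks such a gain is not automatic: \citet{GNS}
show that testing changes in an Ising model can be as hard as learning its graph.

\paragraph{Main contributions.}
\begin{itemize}
\item We construct a classifier that reaches the error $e^{-L}$ with $O(n^*(L))$ paths per
class (Theorem~\ref{thm:upper}). It uses only moments of order one and two. Such moments
identify a stationary MHP \citep{BM}. We prove a quantitative statement of this kind that is
free of the dimension, respects sparsity and holds without stationarity
(Proposition~\ref{prop:signal}).
\item We prove a matching lower bound for all classifiers, jointly in $M$, $s$, $\Delta$ and
$L$ (Theorem~\ref{thm:lower}).
\item When $\Delta^2\asymp M$, we deduce that the minimax risk decays doubly exponentially in
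$n$, uniformly in $M$ (Corollary~\ref{cor}), at sample sizes where support recovery is
impossible (Theorem~\ref{thm:support}).
\end{itemize}

\paragraph{Outline of the paper.}
The model is set out in Section~\ref{sec:frame} and the classifier in Section~\ref{sec:algo}.
Section~\ref{sec:theo} states the results, and Section~\ref{sec:disc} discusses their scope.
All proofs are in the appendices.

\paragraph{Notations.}
We write $[M]=\{1,\dots,M\}$. The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or $L^2$
norm, with inner product $\ip{\cdot}{\cdot}$. For a matrix $A$, $\tn{A}$ is the largest
$\ell_1$-norm of a row or a column. This norm is submultiplicative and dominates the operator
norm.

\section{General framework}\label{sec:frame}

\subsection{Formal definitions and notation}

\paragraph{Multivariate counting process.}
Fix $T>0$ and a kernel $h\geq0$. The MHP $N=(N_1,\dots,N_M)$ with parameter $\theta=(\mu,A)$,
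where $A=(a_{jl})$, starts from an empty history and has intensities
\[
\lambda_j(t)=\mu_j+\sum_{l=1}^M a_{jl}\int_{[0,t)}h(t-t')\dd N_l(t'),\qquad t\in[0,T].
\]
We view a path as a finite subset of $\cX=[M]\times[0,T]$, equipped with the product $\dd x$ of
the counting and Lebesgue measures. The mean intensity is the function $m$ on $\cX$ given by
$m_j(t)=\E\lambda_j(t)$. We compare parameters through
\[
\dist(\theta_1,\theta_2)^2:=\|A_1-A_2\|^2+\|m_1-m_2\|^2 .
\]

\paragraph{Multiclass setting.}
A label $Y\in[K]$, $K\geq2$, has a fixed law $(p_k)$. Given $Y=k$, the path is a MHP with
parameter $\theta_k=(\mu_k,A_k)$, whose law and expectation are denoted by $P_k$ and $\E_k$.
The learning sample consists of $n$ independent paths from each class.

\paragraph{Objective.}
The risk of a classifier $g$ is $\cR(g)=\P(g(N)\neq Y)$, and $g^*$ is its minimizer, the Bayes
rule. We look for the smallest $n$ at which the risk, or the excess risk, can be brought below
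a given level.

\subsection{Assumptions}

\begin{ass}\label{a1}
We have $\min_kp_k\geq p_0>0$.
\end{ass}
\begin{ass}\label{a2}
The kernel $h$ is bounded and $\int_0^Th>0$.
\end{ass}
\begin{ass}\label{a3}
For some $0<\mu_-<\mu_+$ and $R>0$, each $\theta_k$ belongs to
\[
\Theta:=\big\{(\mu,A)\in[\mu_-,\mu_+]^M\times\R_+^{M\times M}:\ \tn{A}\leq R\big\}.
\]
\end{ass}

These assumptions hold throughout. Since $T$ is fixed, $R$ need not be smaller than one. The
bound on $\tn{A}$ takes the place of the Frobenius norm, stability and moment conditions of
\citet{DDLS}; neither set of conditions contains the other. The letters $c$ and $C$ denote
positive constants that may change from line to line. They depend only on
$(T,h,R,\mu_-,\mu_+,p_0)$, and never on $(M,n,s,\Delta,L)$.

Let $\cP(s,\Delta)$ be the set of $(\theta_1,\dots,\theta_K)\in\Theta^K$ such that each $A_k$
has at most $s$ non-zero entries and $\dist(\theta_k,\theta_{k'})\geq\Delta$ for $k\neq k'$.
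Taking $s=M^2$ removes the sparsity constraint. Note that $\|A_1-A_2\|^2\leq2R^2\min(s,M)$, so
$\min(s,M)$ is the largest order of squared separation that the matrices can produce.

\subsection{Bayes rule}

The distance above is the one that governs the Bayes risk.

\begin{prop}\label{prop:bayes}
With $\Delta_\theta=\min_{k\neq k'}\dist(\theta_k,\theta_{k'})$, we have
$\frac{p_0}{2}e^{-C\Delta_\theta^2}\leq\cR(g^*)\leq Ke^{-c\Delta_\theta^2}$.
\end{prop}

Hence the error $e^{-L}$ can be reached at separation $\Delta$ only if $L\lesssim1+\Delta^2$.

\section{Classification algorithm}\label{sec:algo}

We call the procedure \texttt{TMD}, for \emph{Thresholded Moment Discriminant}. It runs one
duel for each pair of classes and returns a class $\w g(N)$ with the most wins. We describe
the duel between classes $1$ and $2$, for $n\geq6$. It involves an integer $B$ and a radius
$\bar R$. These are large constants, fixed in Proposition~\ref{prop:signal}. The kernel $h$ is
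not otherwise used.

\subsection{Estimation of the moments}

Cut $[0,T]$ into $B$ bins of equal length. A \emph{cell} $v=(j,b)$ is the $b$-th bin of node
$j$. Let $e_0=T^{-1/2}$ and $e_r(t)=\sqrt{2/T}\cos(\pi rt/T)$ for $r\geq1$. For a path $N$, set
\[
X_v(N)=\one\{N\text{ has no event in }v\},\qquad
\Psi_{j,r}(N)=\int_0^Te_r\dd N_j\quad(0\leq r<BM),
\]
and $G=(X,\Psi)$. To two paths $N,N'$, with $X=X(N)$ and $X'=X(N')$, we associate
\[
Z(N,N')=\Big(\tfrac12\big(G(N)+G(N')\big),\ \tfrac12(X-X')(X-X')^\top\Big).
\]
For independent paths of class $k$, $\E_kZ=(\E_kG,\Sigma_k)$, where $\Sigma_k$ is the
covariance matrix of $X$. The object of interest is
\[
\delta:=\E_1Z-\E_2Z .
\]
Let $n'=\lfloor(n-2)/4\rfloor$. In each class we form two groups of $n'$ pairs of paths and
keep two more paths as references. The difference between the class averages of $Z$ in the
first group is denoted by $\w\delta$. The second group gives an independent copy $\w\delta'$.

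The $2BM$ coordinates of $Z$ that correspond to $X_v$, or to $\Psi_{j,r}$ with $r<B$, are
called \emph{free}. The other $O(M^2)$ coordinates are \emph{penalized}. For $\kappa>0$, put
$\kappa_i=0$ if $i$ is free and $\kappa_i=\kappa$ otherwise, and define
\[
w^\kappa_i=\operatorname{sign}(\w\delta_i)\,(|\w\delta_i|-\kappa_i)_+ .
\]

\subsection{Choice of the weights}

A weight $U=(u,W)$ has the same format as $Z$. Write $u_j$ for the part of $u$ that concerns
node $j$, and let
\[
\cU=\big\{(u,W):\ \max_j\|u_j\|_1\leq\bar R,\ W=W^\top,\ \tn{W}\leq\bar R\big\},\qquad
\cU_\rho=\{U\in\cU:\|U\|^2\leq\rho\}.
\]
For $\kappa\in\{2^{-i}:0\leq i\leq\log_2n\}$ and $\rho\in\{2^i:0\leq i\leq\log_2M\}$, compute a
point $\w U_{\kappa,\rho}\in\cU_\rho$ that attains
\begin{equation}\label{eq:prog}
\max_{U\in\cU_\rho}\ip{U}{w^\kappa}
\end{equation}
up to an additive error $M^{-2}$. Accept $(\kappa,\rho)$ if
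$\ip{\w U_{\kappa,\rho}}{\w\delta'}\geq3\rho/4$. Let $\w U$ be the weight of an accepted pair
with the largest $\rho$, and $\w U=0$ if there is none.

\subsection{Decision rule}

Let $N^k$ and $\bar N^k$ be the reference paths of class $k$, and $X^k=X(N^k)$. A weight
$U=(u,W)$ gives the score
\begin{equation}\label{eq:score}
f_U(N)=\ip{u}{G(N)}+(X-X^1)^\top W(X-X^2)+(X^1-X^2)^\top W^2X .
\end{equation}
Class $1$ wins the duel if $f_U(N)>\frac12\big(f_U(\bar N^1)+f_U(\bar N^2)\big)$, and class $2$
wins otherwise. The algorithm uses $U=\w U$. The last term of \eqref{eq:score} is there because
no centering of the quadratic form suits both classes. It adds to the signal an amount
comparable to the variance caused by the wrong centering.

Each duel solves $O(\log n\log M)$ second-order cone programs \eqref{eq:prog} with $O(M^2)$
variables, so the procedure runs in polynomial time.

\section{Theoretical results}\label{sec:theo}

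\subsection{Separation of the moments}

The vector $\delta$ is in general not sparse, even if $A_1$ and $A_2$ are. Nevertheless, the
free coordinates and $O(s)$ others retain a fixed fraction of the distance.

\begin{prop}\label{prop:signal}
There are constants $B$ and $\bar R$ such that the following holds for all $M$ and
$\theta_1,\theta_2\in\Theta$. First, $\delta\in\cU$. Second, if $A_1$ and $A_2$ have at most
$s$ non-zero entries, there is a set $\cS$ of coordinates, at most $Cs$ of them penalized, with
$\|\delta_\cS\|\geq c\dist(\theta_1,\theta_2)$.
\end{prop}

\subsection{Optimal sample complexity}

Recall the definition \eqref{eq:nstar} of $n^*(L)$.

\begin{theo}[Upper bound]\label{thm:upper}
There exist $c,C>0$ such that, if $\Delta^2\leq\min(s,M)$, $1\leq L\leq c\Delta^2$ and
$n\geq Cn^*(L)$, the \texttt{TMD} classifier satisfies
\[
\sup_{\cP(s,\Delta)}\E\,\cR(\w g)\leq e^{-L}.
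\]
\end{theo}

\begin{theo}[Lower bound]\label{thm:lower}
There exists $c>0$ such that, if $\Delta^2\leq c\min(s,M)$, $\log(5/p_0)\leq L\leq c\Delta^2$
and $n\leq c\,n^*(L)$, every classifier $\widetilde g$ built on the learning sample satisfies
\[
\sup_{\cP(s,\Delta)}\E\big[\cR(\widetilde g)-\cR(g^*)\big]>e^{-L}.
\]
\end{theo}

Thus $n^*(L)$ is the sample complexity for both the risk and the excess risk. The classifier
attains it without knowing $s$, $\Delta$ or $L$. As soon as $s\geq M^2/\Delta^2$, and in
particular without any sparsity, the formula becomes
\[
n^*(L)\asymp\frac{M^2}{\Delta^4}\log(eL).
\]
Sparsity therefore helps only when $s\ll M^2/\Delta^2$. The next statement covers, for example,
networks that differ on order $M$ edges of fixed weight.

\begin{coro}\label{cor}
Let $s\geq M$ and $\Delta^2=\beta M$, where $\beta>0$ is a small enough constant. There are
$c,C>0$, which also depend on $\beta$, such that for $C\leq n\leq c\log M$,
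\[
\exp(-e^{Cn})\leq\inf_{\widetilde g}\sup_{\cP(s,\Delta)}\E\big[\cR(\widetilde g)-\cR(g^*)\big]
\leq\sup_{\cP(s,\Delta)}\E\,\cR(\w g)\leq\exp(-e^{cn}).
\]
For $n\geq C\log M$ and $M\geq C$, the risk of $\w g$ is at most $e^{-cM}$.
\end{coro}

Indeed, $\bar s\asymp M$ here, so $n^*(L)\asymp\log(eL)$ for $1\leq L\leq M$, and the two
theorems apply. The risk tends to zero whenever $n$ and $M$ tend to infinity, however slowly
$n$ grows. Informally, a constant threshold keeps most of the informative pairs of nodes,
together with about $M^2e^{-cn}$ useless ones. The score then has a signal of order $M$ and a
variance of order $M^2e^{-cn}$, which gives the exponent $e^{cn}$.

\begin{rem}
\citet{DDLS} draw the labels of the learning sample at random. With $n_{\rm tot}$ such
observations, Theorem~\ref{thm:upper} applies conditionally on the labels, with $n$ the size of
the smallest class. This size is at least $p_0n_{\rm tot}/2$, except with probability
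$Ke^{-p_0n_{\rm tot}/8}$, which must be added to the bound. Consistency is unaffected, but the
doubly exponential decay refers to given class sizes.
\end{rem}

\subsection{Impossibility of support recovery}

At these sample sizes, even a list of $M^{3/2}$ candidate pairs misses almost all the edges.

\begin{theo}\label{thm:support}
Let $a=\min\{1,R/4,(2T\|h\|_\infty)^{-1}\}$ and $\Delta^2=a^2M/3$. There exist $c,C>0$ with the
following property. Suppose that $1\leq n\leq c\log M$, and let $\w S\subset[M]^2$ be any
estimator with $|\w S|\leq M^{3/2}$. Then there is a parameter in $\cP(M,\Delta)$ for which
$A_1$ has $\lfloor M/2\rfloor$ non-zero entries, all equal to $a$, and
\[
\E\,|\w S\cap\operatorname{supp}(A_1)|\leq CM^{11/12}.
\]
\end{theo}

\section{Discussion}\label{sec:disc}

Classifying Hawkes paths and recovering Hawkes networks have different sample complexities.
When the classes differ throughout the network, a bounded number of examples is enough for the
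first task at any fixed error level, while the second needs at least order $\log M$.

The results have three limits. They concern errors above $e^{-c\Delta^2}$, so they do not
describe the final convergence to the Bayes risk, and they do not replace the bound of
\citet{DDLS} when $\Delta$ is bounded. The constants are not optimized and can grow quickly
with $RT\|h\|_\infty$; we make no claim about numerical performance at moderate $M$. Finally,
the proofs rely on the cluster representation, so they do not cover inhibition.

\appendix

\section{Technical results}

\subsection{Cluster representation}

For $x=(l,t')$ and $y=(j,t)$ in $\cX$, let $\Gamma(y,x)=a_{jl}h(t-t')\one\{t'<t\}$, and denote
the associated integral operator by $\Gamma$ too. The cluster $\gamma_z$ is the branching
process started from $z\in\cX$ in which the children of a point $x$ form a Poisson process of
intensity $\Gamma(\cdot,x)$. By \citet{HO}, $N$ is the union of a Poisson process of clusters
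with intensity $\nu=\int\mu(z)\P(\gamma_z\in\cdot)\dd z$, where $\mu(j,t)=\mu_j$.

The kernel of $\Gamma^p$ is $(A^p)_{jl}h^{*p}(t-t')$, and
$h^{*p}(t)\leq\|h\|_\infty^pt^{p-1}/(p-1)!$. Hence
\begin{equation}\label{eq:mean}
m=\mu+\Gamma m=\sum_{p\geq0}\Gamma^p\mu,\qquad \mu_-\leq m_j\leq C,\qquad
0\leq m_j'=\sum_{p\geq1}(A^p\mu)_j\,h^{*p}\leq C .
\end{equation}

\begin{lemme}\label{lem:cluster}
There is a constant $\alpha>0$ such that $\E e^{2\alpha|\gamma_z|}\leq2$ for all $z$ and, for
every $g\geq0$,
\[
\int e^{2\alpha|\gamma|}\sum_{x\in\gamma}g(x)\,\nu(\mathrm d\gamma)\leq C\int_\cX g(x)\dd x .
\]
\end{lemme}

\begin{proof}
Each point gives birth at a total rate of at most $R\|h\|_\infty$. So $|\gamma_z|$ is dominated
by the size at time $T$ of a Yule process with that rate, which is geometric. This gives
$\alpha$. Next apply the Mecke formula along the ancestral line of a point $x$ of generation
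$p$. Each of the $p+1$ points of the line carries an independent cluster, so generation $p$
contributes at most $2^{p+1}\ip{g}{\Gamma^p\mu}$. Since
$\Gamma^p\mu\leq\mu_+(R\|h\|_\infty T)^p/p!$, the sum over $p$ converges.
\end{proof}

Let $\nu(v)$ and $\nu(v,v')$ be the $\nu$-measures of the clusters that hit the cell $v$, and
that hit both $v$ and $v'$. By the lemma, $\nu(v)\leq\sum_{v'}\nu(v,v')\leq C$, uniformly in
$B$. The Poisson void probabilities give
\begin{equation}\label{eq:void}
q_v:=\E X_v=e^{-\nu(v)}\geq c,\qquad
\Sigma_{vv'}=q_vq_{v'}\big(e^{\nu(v,v')}-1\big)\geq0,\qquad \tn{\Sigma}\leq C .
\end{equation}

\subsection{Concentration}

Independent paths, possibly from different classes, form a single MHP with a block diagonal
matrix. It satisfies Assumption~\ref{a3} in a larger dimension. The next lemma therefore
applies to functions of several paths, with the same constants.

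\begin{lemme}\label{lem:conc}
(i) If $|F(N\cup\{x\})-F(N)|\leq g(x)$ for all $N$ and $x$, then
\[
\log\E e^{\lambda(F-\E F)}\leq C\lambda^2\|g\|^2\qquad\text{for }|\lambda|\leq\alpha/\|g\|_\infty .
\]
(ii) If $F=\bar X^\top W\bar X$, with $\bar X=X-\E X$ and $W$ symmetric, then
\[
\log\E e^{\lambda(F-\E F)}\leq C\lambda^2\|W\|^2\qquad\text{for }|\lambda|\leq c/\tn{W}.
\]
\end{lemme}

\begin{proof}
Let $D_\gamma F=F(N\cup\gamma)-F(N)$ and $\Ent(H)=\E[H\log H]-\E H\log\E H$. For a function $F$
of a Poisson process with intensity $\nu$, the inequality of \citet[Corollary~2.3]{Wu} states
that $\Ent(e^F)\leq\E[e^F\int\psi(D_\gamma F)\,\nu(\mathrm d\gamma)]$, where
$\psi(z)=ze^z-e^z+1\leq z^2e^{|z|}$. We combine it with Herbst's argument: if
$\Ent(e^{\lambda F})\leq\lambda^2V_0\,\E e^{\lambda F}$ on an interval around zero, for a
constant $V_0$, then $\log\E e^{\lambda(F-\E F)}\leq\lambda^2V_0$ there. All expectations below
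are finite because $\E e^{2\alpha|N|}<\infty$.

(i) We have $\psi(\lambda D_\gamma F)\leq\lambda^2|\gamma|e^{\alpha|\gamma|}\sum_{x\in\gamma}g(x)^2$.
By Lemma~\ref{lem:cluster}, its integral is at most $C\lambda^2\|g\|^2$.

(ii) We may take $\tn{W}=1$. Adding $\gamma$ subtracts from $X$ the indicator of a set $S$ of
cells hit by $\gamma$. Thus $D_\gamma F=-2\,\one_S^\top W\bar X+\one_S^\top W\one_S$. Writing
$W_v$ for the rows of $W$, we get
\[
|D_\gamma F|\leq3|\gamma|,\qquad
(D_\gamma F)^2\leq8|\gamma|^2\sum_{v\text{ hit by }\gamma}\big((W\bar X)_v^2+\|W_v\|^2\big).
\]
With $V=\|W\bar X\|^2+\|W\|^2$, Lemma~\ref{lem:cluster} yields
\begin{equation}\label{eq:ent}
\Ent(e^{\lambda F})\leq C\lambda^2\,\E[e^{\lambda F}V]\qquad\text{for }|\lambda|\leq\alpha/3 .
\end{equation}
For every vector $u$, we have $\E e^{\ip{u}{\bar X}}\leq e^{C_0\|u\|^2}$ for a constant $C_0$.
Indeed, (i) handles the coordinates with $|u_v|\leq\alpha$, and the others satisfy
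$|u_v\bar X_v|\leq u_v^2/\alpha$. Let $\vartheta=1/(8C_0)$, and let $\mathbf g$ be an
independent standard Gaussian vector. The eigenvalues of $W$ lie in $[-1,1]$, so
\[
\E e^{\vartheta\|W\bar X\|^2}=\E e^{\sqrt{2\vartheta}\ip{W\mathbf g}{\bar X}}
\leq\E e^{\|W\mathbf g\|^2/4}\leq e^{\|W\|^2/2}.
\]
We conclude as in \citet{BG}. The variational formula for the entropy gives
\[
\vartheta\,\E[e^{\lambda F}V]\leq\Ent(e^{\lambda F})+\E e^{\lambda F}\log\E e^{\vartheta V}
\leq\Ent(e^{\lambda F})+C\|W\|^2\,\E e^{\lambda F}.
\]
Insert this in \eqref{eq:ent}. For $|\lambda|\leq c$, the entropy term is absorbed by the
left-hand side, and Herbst's argument applies.
\end{proof}

By H\"older's inequality, bounds of this form can be added for a bounded number of dependent
terms, at the cost of changing the constants. We turn them into tail bounds by Chernoff's
method: if $\log\E e^{\lambda(F-\E F)}\leq\lambda^2V_0$ for $|\lambda|\leq\lambda_0$, then
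\begin{equation}\label{eq:chernoff}
\P\big(\pm(F-\E F)\geq x\big)\leq\exp\big(-\min\{x^2/(4V_0),\ \lambda_0x/2\}\big).
\end{equation}

\section{Proof for the separation of the moments}

We prove Proposition~\ref{prop:signal}. In this appendix, $c$ and $C$ do not depend on $B$,
which is fixed at the end. For a Lipschitz function $f$ on $[0,T]$, integration by parts gives
\begin{equation}\label{eq:cos}
\sum_{r\geq1}r^2\ip{f}{e_r}^2=(T/\pi)^2\|f'\|^2 .
\end{equation}
Since $\E\Psi_{j,r}=\ip{m_j}{e_r}$, it follows from \eqref{eq:mean}, \eqref{eq:cos} and the
Cauchy--Schwarz inequality that $\sum_r|\E\Psi_{j,r}|\leq C$. Together with \eqref{eq:void},
this shows that $\delta\in\cU$ for $\bar R=B+C$.

A tilde denotes the value for class $1$ minus the value for class $2$, as in
$\tilde A=A_1-A_2$. Let $d_j$ be the number of non-zero entries in the row $\tilde A_j$. Let
$\cS$ consist of the free coordinates, the coordinates $(j,r)$ with $r<Bd_j$, and the pairs of
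cells $((l,b),(j,b'))$ with $\tilde a_{jl}\neq0$. At most $2s(B+B^2)$ of them are penalized.

\paragraph{First step: the mean intensities.}
Let $\Pi$ project the $j$-th component of a function on $\cX$ onto the span of the $e_r$ with
$r<B\max(1,d_j)$. Then $\|\Pi\tilde m\|\leq\|\delta_\cS\|$. We apply $I-\Pi$ to
\[
\tilde m=\tilde\mu+\Gamma_1\tilde m+\tilde\Gamma m_2 .
\]
The first term vanishes, since it is constant in time. Convolution with $h$ is a compact
operator on $L^2[0,T]$. Hence $\|(I-\Pi)\Gamma_1\tilde m\|\leq R\,o_B\|\tilde m\|$, where
$o_B\to0$ depends only on $(h,T,B)$. By \eqref{eq:mean}, the functions $h*m_{2,l}$ are
$C$-Lipschitz. So the $j$-th component of $\tilde\Gamma m_2$ has Lipschitz constant at most
$C\sqrt{d_j}\|\tilde A_j\|$, and \eqref{eq:cos} gives
$\|(I-\Pi)\tilde\Gamma m_2\|\leq C\|\tilde A\|/B$. For $B$ large, we obtain
\begin{equation}\label{eq:step1}
\|\tilde m\|\leq2\|\delta_\cS\|+\frac CB\|\tilde A\| .
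\end{equation}

\paragraph{Second step: interpolation at fixed mean.}
By Assumption~\ref{a2}, we can choose $\tau\in(0,T]$ such that $\eta=\int_0^\tau h$ satisfies
\begin{equation}\label{eq:tau}
0<\eta R\leq\frac{\mu_-}{2\mu_+},\qquad(1-\eta R)^{-3}-1\leq\frac{\mu_-}{32\mu_+}.
\end{equation}
Until the last step, processes and clusters are restricted to $[0,\tau]$, and we use only the
bins contained in that interval. This does not change $\nu(v,v')$ for such cells. On this
interval, $m_2\leq2\mu_+$. Let $J=\iint_{0<t'<t<\tau}h(t-t')\dd t'\dd t>0$. For $B$ large, the
pairs $(t',t)$ that lie in two distinct bins contribute at least $J/2$ to this integral.

Let $\chi_{vv'}(\gamma)$ be the indicator that $\gamma$ hits both $v$ and $v'$, and set
\[
\Phi(\gamma)=\sum_{j,l}\tilde a_{jl}\sum_{b<b'}\chi_{(l,b)(j,b')}(\gamma).
\]
For $\sigma\in[0,1]$, let $A^\sigma=A_2+\sigma\tilde A$, with kernel $\Gamma^\sigma$. Let
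$\E^\sigma$ refer to clusters with this kernel, and put
\[
\varphi^\sigma(z)=\E^\sigma\Phi(\gamma_z),\qquad \mu^\sigma=(I-\Gamma^\sigma)m_2 .
\]
By \eqref{eq:tau}, $\mu^\sigma\geq0$. Clusters whose roots arrive at the time-dependent rate
$\mu^\sigma$ have mean intensity $m_2$, for every $\sigma$:
\begin{equation}\label{eq:campbell}
\int\mu^\sigma(z)\,\E^\sigma\sum_{x\in\gamma_z}f(x)\dd z=\ip{m_2}{f}.
\end{equation}
At the endpoints, $\mu^0=\mu_2$ and $\mu^1=\mu_1-(I-\Gamma_1)\tilde m$. Therefore
\begin{equation}\label{eq:interp}
\int\Phi\dd\nu_1-\int\Phi\dd\nu_2=\ip{(I-\Gamma_1)\tilde m}{\varphi^1}
+\int_0^1\partial_\sigma\ip{\mu^\sigma}{\varphi^\sigma}\dd\sigma .
\end{equation}
With $\gamma'_y$ an independent cluster started from $y$, we claim that
\[
\partial_\sigma\varphi^\sigma(z)=\E^\sigma\sum_{x\in\gamma_z}\int\tilde\Gamma(y,x)
\big(\Phi(\gamma_z\cup\gamma'_y)-\Phi(\gamma_z)\big)\dd y .
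\]
To see this, start from a cluster $\gamma$ with kernel
$\Gamma^-=\min(\Gamma^\sigma,\Gamma^{\sigma+\epsilon})$. A $\Gamma^\sigma$-cluster is obtained
by giving its points extra children with intensity $\Gamma^\sigma-\Gamma^-$, each of which
starts a $\Gamma^\sigma$-cluster. The same holds at $\sigma+\epsilon$. The number of extra
children is Poisson with mean $O(\epsilon|\gamma|)$. Since $\Phi$ is bounded and
$\E|\gamma|^2<\infty$, outcomes with two or more of them contribute $O(\epsilon^2)$.
Subtracting the first-order terms proves the claim, uniformly in $z$.

Now $\partial_\sigma\mu^\sigma=-\tilde\Gamma m_2$. We rewrite
$\ip{\tilde\Gamma m_2}{\varphi^\sigma}$ by means of \eqref{eq:campbell}, and obtain
\begin{equation}\label{eq:deriv}
\partial_\sigma\ip{\mu^\sigma}{\varphi^\sigma}
=\int\mu^\sigma(z)\,\E^\sigma\sum_{x\in\gamma_z}\int\tilde\Gamma(y,x)\,
\nabla\Phi(\gamma_z,\gamma'_y)\dd y\dd z,
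\end{equation}
where $\nabla\Phi(\gamma,\gamma')=\Phi(\gamma\cup\gamma')-\Phi(\gamma)-\Phi(\gamma')$.

\paragraph{Third step: the derivative is positive.}
Replace $\nabla\Phi(\gamma_z,\gamma'_y)$ by $\Phi(\{x,y\})$ in \eqref{eq:deriv}. By
\eqref{eq:campbell}, the result is
\begin{equation}\label{eq:main}
\iint m_2(x)\tilde\Gamma(y,x)\Phi(\{x,y\})\dd x\dd y\geq\frac{\mu_-J}{2}\|\tilde A\|^2 .
\end{equation}
To bound the error, let $D_{jl}=|\tilde a_{jl}|+|\tilde a_{lj}|$, and write $D(x,y)$ for the
entry of $D$ at the nodes of $x$ and $y$. For $x\in\gamma$ and $y\in\gamma'$, we have
\begin{equation}\label{eq:err}
\big|\nabla\Phi(\gamma,\gamma')-\Phi(\{x,y\})\big|\leq
\sum_{(x',y')\in\gamma\times\gamma',\ (x',y')\neq(x,y)}\big(D(x',y')+D(x,y)\big).
\end{equation}
Indeed, consider one indicator $\chi=\chi_{vv'}$ in the definition of $\Phi$. Then
$|\nabla\chi|\leq1$, and $\nabla\chi=0$ unless one cluster hits $v$ and the other hits $v'$. So
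the indicators with $\chi(\{x,y\})=0$ are covered by the terms $D(x',y')$. At most one
indicator has $\chi(\{x,y\})=1$. For that one,
$|\nabla\chi-1|=\chi(\gamma)+\chi(\gamma')\leq|\gamma||\gamma'|-1$, which is covered by the
terms $D(x,y)$.

Let $P=\sum_{p\geq0}(\eta A^\sigma)^p$. If $y$ lies on node $j$, its expected number of strict
descendants on node $j'$ is at most $(P-I)_{j'j}$. Next, decompose the ordered pairs $(x,x')$
of distinct points of a cluster according to their most recent common ancestor, as in
\citet{JHR}. That ancestor has intensity $m_2\leq2\mu_+$. Integrating over its position and
over the time of $x'$, we see that the pairs with $x=(l,t')$ and with $x'$ on node $l'$ have
density at most $2\mu_+(PP^\top-I)_{ll'}$ in $t'$. Hence, by \eqref{eq:err}, the error is at
most
\[
2\mu_+J\sum_{j,l,j',l'}|\tilde a_{jl}|\,Q_{jl,j'l'}\,(D_{j'l'}+D_{jl}),\qquad
Q=P^\top\otimes(PP^\top)-I .
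\]
We have $\tn{Q}\leq(1-\eta R)^{-3}-1$ and $\|D\|\leq2\|\tilde A\|$. So the error is at most
$8\mu_+J\tn{Q}\|\tilde A\|^2\leq\mu_-J\|\tilde A\|^2/4$, by \eqref{eq:tau}. With
\eqref{eq:main}, this gives
\begin{equation}\label{eq:pos}
\partial_\sigma\ip{\mu^\sigma}{\varphi^\sigma}\geq\frac{\mu_-J}{4}\|\tilde A\|^2 .
\end{equation}

\paragraph{Fourth step: conclusion.}
Since $|\Phi(\gamma)|\leq\sum_{x,y\in\gamma}D(x,y)$, we have
$\varphi^1(z)^2\leq\E^1|\gamma_z|^2\cdot\E^1\sum_{x,y\in\gamma_z}D(x,y)^2$. Let $\gamma(j)$ be
the number of points of $\gamma$ on node $j$. Using $\mu_1\geq\mu_-$ and
Lemma~\ref{lem:cluster}, we get
\[
\|\varphi^1\|^2\leq C\sum_{j,l}D_{jl}^2\int\gamma(j)\gamma(l)\,\nu_1(\mathrm d\gamma)
\leq C\|\tilde A\|^2 .
\]
So the first term on the right of \eqref{eq:interp} is at most $C\|\tilde m\|\|\tilde A\|$ in
absolute value.

By \eqref{eq:void}, $\nu(v,v')=\log(1+\Sigma_{vv'}/(q_vq_{v'}))$, and thus
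\[
|\nu_1(v,v')-\nu_2(v,v')|\leq C|\tilde\Sigma_{vv'}|
+C(\Sigma_2)_{vv'}\big(|\tilde q_v|+|\tilde q_{v'}|\big).
\]
As $\tn{\Sigma_2}\leq C$, the sum of the squares over the pairs in $\cS$ is at most
$C\|\delta_\cS\|^2$. The left-hand side of \eqref{eq:interp} is therefore at most
$CB\|\tilde A\|\|\delta_\cS\|$. With \eqref{eq:pos}, we find
\[
\|\tilde A\|\leq CB\|\delta_\cS\|+C\|\tilde m\| .
\]
Substitute \eqref{eq:step1}, and fix $B$ large enough to absorb the term $C\|\tilde A\|/B$. Then
$\|\tilde A\|+\|\tilde m\|\leq CB\|\delta_\cS\|$, as required. \qed

\section{Proofs for the \texttt{TMD} algorithm}

From now on $B$ and $\bar R$ are fixed. Every $U\in\cU$ satisfies $\|U\|_1\leq CM$ and
$\|U\|^2\leq CM$, where $\|U\|_1$ is the sum of the absolute values of its coordinates.

\subsection{The weights are correlated with the signal}

The vector $w^\kappa$ need not be close to $\delta$, since it may consist mostly of noise. Only
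a correlation is needed.

\begin{lemme}\label{lem:train}
There are constants $c_*,C_*>0$ with the following property. Let the parameter belong to
$\cP(s,\Delta)$, with $\Delta^2\leq\min(s,M)$. Let $\rho\leq c_*\Delta^2$ belong to the grid,
and let $n\geq C_*n^*(\rho)$. Then there is $\kappa$ in the grid such that
$\ip{\w U_{\kappa,\rho}}{\delta}\geq7\rho/8$ with probability at least $1-e^{-\rho}$.
\end{lemme}

\begin{proof}
Write $w=w^\kappa$, and define
\[
F=\ip{\delta}{w}-\max_{U\in\cU_\rho}\ip{U}{w}.
\]
\paragraph{First step: it suffices that $F\geq1$.}
Suppose that $F\geq1$, and put $U=\w U_{\kappa,\rho}$ and $\lambda=2/M^2\leq1/2$. The point
$U+\lambda(\delta-U)$ lies in $\cU$, and its inner product with $w$ exceeds the maximum
\eqref{eq:prog}. So its squared norm is larger than $\rho$, that is,
\[
\rho<(1-2\lambda)\|U\|^2+2\lambda\ip{U}{\delta}+\lambda^2\|\delta-U\|^2 .
\]
As $\|U\|^2\leq\rho$, we get $\ip{U}{\delta}\geq\rho-C/M$. This is at least $7\rho/8$ for $c_*$
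small, because $M\geq\Delta^2\geq1/c_*$.

\paragraph{Second step: the threshold.}
By Proposition~\ref{prop:signal}, $\sigma:=\|\delta_\cS\|\geq c_1\Delta$ for a constant $c_1$.
The penalized part of $\delta_\cS$ has $\ell_1$-norm at most $C\min(\sqrt s\,\sigma,M)$. Let
\[
\kappa_0=c_2\Delta/\sqrt{\bar s}=c_2\max(\Delta/\sqrt s,\ \Delta^2/M).
\]
For a small constant $c_2$, we have $\kappa_0\leq1$ and
\begin{equation}\label{eq:shrink}
2\kappa_0\sum_{i\in\cS\text{ penalized}}|\delta_i|\leq\sigma^2/4 .
\end{equation}
Put $y=M^2\rho/(\bar s\Delta^2)\geq1$. Then $n\kappa_0^2\geq c_2^2C_*\log(ey)$. For $C_*$
large, the grid thus contains some $\kappa\in[\kappa_0/2,\kappa_0]$, which we choose.

Let $\xi_i=(|\w\delta_i-\delta_i|-\kappa_i)_+$. Each coordinate of $Z(N,N')$ is bounded by
$C(1+N_j(T)+N'_j(T))$ for some $j$. It is therefore uniformly sub-exponential, by
Lemma~\ref{lem:conc}(i). Bernstein's inequality gives
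$\P(|\w\delta_i-\delta_i|>x)\leq2e^{-cn\min(x^2,x)}$, and integration yields
$\E\xi_i^2\leq Ce^{-cn\kappa_i^2}/n$. For $C_*$ large we have $e^{-cn\kappa^2}\leq1/y$. Then
both $M/n$ and $M^2e^{-cn\kappa^2}/n$ are at most $\Delta^4/(C_*\rho)$. Since
$\|\delta\|_1\leq CM$, it follows that
\begin{equation}\label{eq:noise}
\E\|\xi\|^2\leq\frac{C\Delta^4}{C_*\rho},\qquad
\sum_{i\text{ penalized}}|\delta_i|\,\E\xi_i\leq\frac{C\Delta^2}{\sqrt{C_*}} .
\end{equation}

\paragraph{Third step: the mean of $F$.}
For a free coordinate, $\E[\delta_iw_i]=\delta_i^2$. Soft thresholding is odd, non-decreasing
and $1$-Lipschitz. So a penalized coordinate satisfies
$\delta_iw_i\geq|\delta_i|(|\delta_i|-2\kappa)_+-|\delta_i|\xi_i$. By \eqref{eq:shrink} and
\eqref{eq:noise}, for $C_*$ large,
\[
\omega:=\E\ip{\delta}{w}\geq\sigma^2/2\geq c_1^2\Delta^2/2 .
\]
If $w_i\neq0$, then
$|w_i|=\operatorname{sign}(w_i)\w\delta_i-\kappa_i\leq\operatorname{sign}(w_i)\delta_i+\xi_i$.
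Multiplying by $|w_i|$ and summing gives $\|w\|^2\leq\ip{\delta}{w}+\|w\|\|\xi\|$, and hence
$\|w\|^2\leq2\ip{\delta}{w}+\|\xi\|^2$. For $c_*$ small and $C_*$ large, we have
$\rho\leq\omega/16$ and $\rho\,\E\|\xi\|^2\leq\omega^2/8$. Consequently,
\[
\E F\geq\omega-\sqrt{\rho\,\E\|w\|^2}\geq\omega-\sqrt{\rho(2\omega+\E\|\xi\|^2)}\geq\omega/2 .
\]

\paragraph{Fourth step: the deviations of $F$.}
Add one event, in a cell $v$ of node $j$, to one of the $4n'$ paths that define $\w\delta$.
This changes only the first-order coordinates of node $j$, and the row and column $v$ of the
matrix part. Each of these changes by at most $C/n$. So $\ip{U}{w}$ changes by at most $C/n$,
uniformly over $U\in\cU$. Since $\delta\in\cU$, the same is true of $F$.
Lemma~\ref{lem:conc}(i) applies with $\|g\|_\infty\leq C/n$ and $\|g\|^2\leq CM/n$. As
$\omega/4\geq1$ and $\Delta^2\leq M$, \eqref{eq:chernoff} gives
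\[
\P(F<1)\leq e^{-cn\min(\omega^2/M,\ \omega)}\leq e^{-cn\Delta^4/M}\leq e^{-\rho}
\]
for $C_*$ large.
\end{proof}

\subsection{Validation and duels}

\begin{lemme}\label{lem:duel}
Let $\rho>0$, and let $U=(u,W)\in\cU_\rho$ be deterministic.
\begin{enumerate}
\item[(i)] We have $\P(|\ip{U}{\w\delta'-\delta}|>\rho/8)\leq2e^{-cn\rho}$.
\item[(ii)] If $\ip{U}{\delta}\geq\rho/2$ and the new path comes from class $1$ or $2$, its
class loses the duel based on $f_U$ with probability at most $e^{-c\rho}$.
\end{enumerate}
\end{lemme}

\begin{proof}
Adding an event $x=(j,t)$ in the cell $v$ changes $\ip{u}{G}$ by at most
$g(x)=|u_v|+|\sum_ru_{j,r}e_r(t)|$. Here $\|g\|_\infty\leq C$ and $\|g\|^2\leq C\rho$, so
Lemma~\ref{lem:conc}(i) controls this term.

(i) For two paths of the same class, $X-X'=\bar X-\bar X'$. By both parts of
Lemma~\ref{lem:conc}, the centered log-Laplace transform of $\ip{U}{Z}$ is at most
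$C\lambda^2\rho$ for $|\lambda|\leq c$. Sum over the independent pairs and apply
\eqref{eq:chernoff}.

(ii) Let $F=f_U(N)-\frac12(f_U(\bar N^1)+f_U(\bar N^2))$, and let $q_k=\E_kX$. If $N$ has class
$k\in\{1,2\}$, then $(q_k-q_1)^\top W(q_k-q_2)=0$. Hence
$\E f_U(N)=\ip{U}{\E_kZ}+\tilde q^\top W^2q_k$, and
\[
\E F=\pm\tfrac12\big(\ip{U}{\delta}+\|W\tilde q\|^2\big),
\]
with the sign $+$ for class $1$ and $-$ for class $2$.

Stack the vectors $X$ of the five paths into $\mathbf X$. The part of $F$ that involves $W$ is
$\mathbf X^\top\mathbf W\mathbf X$, where $\mathbf W=E_1\otimes W+E_2\otimes W^2$ for fixed
symmetric $5\times5$ matrices $E_1,E_2$. This part is a sum of bilinear forms in differences of
the five vectors, so $E_1\one=E_2\one=0$. Also $\E\mathbf X=\one\otimes q_2+e\otimes\tilde q$
for some $e\in\{0,1\}^5$. With $\bar{\mathbf X}=\mathbf X-\E\mathbf X$, we obtain
\[
\mathbf X^\top\mathbf W\mathbf X=\bar{\mathbf X}^\top\mathbf W\bar{\mathbf X}
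+2\ip{\bar{\mathbf X}}{E_1e\otimes W\tilde q+E_2e\otimes W^2\tilde q}+\text{constant}.
\]
We have $\tn{\mathbf W}\leq C$ and $\|\mathbf W\|^2\leq C\rho$. The vector in the linear term
has bounded entries and norm at most $C\|W\tilde q\|$. By Lemma~\ref{lem:conc},
\[
\log\E e^{\lambda(F-\E F)}\leq C\lambda^2\big(\rho+\|W\tilde q\|^2\big)\qquad
\text{for }|\lambda|\leq c .
\]
Since $|\E F|\geq(\rho+\|W\tilde q\|^2)/4$, the claim follows from \eqref{eq:chernoff}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\rho_*\in[C_1L,2C_1L]$ be a power of two, where $C_1\geq1$ is a constant chosen below. We
have $n^*(\rho_*)\leq2C_1n^*(L)$. For suitable constants in the theorem,
Lemma~\ref{lem:train} thus applies to $\rho_*$ and provides a threshold $\kappa_*$. Also
$n^*(L)\geq1$, so we may assume that $n\geq6$.

Apply Lemma~\ref{lem:duel}(i) conditionally on $\w\delta$. Except on an event of probability at
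most
\[
e^{-\rho_*}+2(1+\log_2n)\sum_{\rho\geq\rho_*}e^{-cn\rho}\leq Ce^{-c\rho_*},
\]
we have $\ip{\w U_{\kappa_*,\rho_*}}{\delta}\geq7\rho_*/8$, and
$|\ip{\w U_{\kappa,\rho}}{\w\delta'-\delta}|\leq\rho/8$ at all grid points with
$\rho\geq\rho_*$. In that case $(\kappa_*,\rho_*)$ is accepted. The selected radius $\w\rho$ is
then at least $\rho_*$, and $\ip{\w U}{\delta}\geq\w\rho/2$.

The reference paths and the new path are independent of $\w U$. By Lemma~\ref{lem:duel}(ii),
the true class loses a given duel with probability at most $Ce^{-c\rho_*}$. If it wins all its
$K-1$ duels, it is returned. Hence $\E\,\cR(\w g)\leq CKe^{-cC_1L}$, which is at most $e^{-L}$
for $C_1$ large. \qed

\subsection{Proof of Proposition~\ref{prop:bayes}}

For the upper bound, run each duel with $U=\delta$ and $\rho=\|\delta\|^2$.
Proposition~\ref{prop:signal} gives $\rho\geq c\Delta_\theta^2$. By Lemma~\ref{lem:duel}(ii),
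this randomized rule has risk at most $Ke^{-c\Delta_\theta^2}$, and so does the Bayes rule.

For the lower bound, suppose that classes $1$ and $2$ realize $\Delta_\theta$. The likelihood
formula for counting processes gives
\[
\KL(P_1\|P_2)=\E_1\int_\cX\Big(\lambda_1\log\frac{\lambda_1}{\lambda_2}-\lambda_1+\lambda_2\Big)\dd x
\leq\frac{\E_1\|\lambda_1-\lambda_2\|^2}{\mu_-}.
\]
Under $P_1$, the mean of $\lambda_1-\lambda_2$ is
$\tilde\mu+\tilde\Gamma m_1=(I-\Gamma_2)\tilde m$. Its variance at $(j,t)$ is at most
$C\|\tilde A_j\|^2$, by Lemma~\ref{lem:conc}(i). So $\KL(P_1\|P_2)\leq C\Delta_\theta^2$.
Finally, $\cR(g^*)\geq p_0\int\min(\mathrm dP_1,\mathrm dP_2)\geq\frac{p_0}{2}e^{-\KL(P_1\|P_2)}$,
by the Bretagnolle--Huber inequality \citep[Lemma~2.6]{Tsy}. \qed

\section{Proofs for the lower bounds}

\subsection{Reduction to one class}

Let $\pi$ be a prior on $\Theta$. Draw $\theta\sim\pi$, and then independent paths
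$N^{(1)},N^{(2)},\dots$ with parameter $\theta$. Let $\bar P$ be the marginal law of one path.
Write $I(\cdot\,;\cdot)$ for the mutual information, and set
$I_n=I(N^{(n+1)};N^{(1)},\dots,N^{(n)})$.

\begin{lemme}\label{lem:reduc}
If $\theta_1,\dots,\theta_K$ are independent with law $\pi$, the average risk of every
classifier is at least $0.47\,p_0\,e^{-2I_n}$.
\end{lemme}

\begin{proof}
Let $f_k$ be the $\bar P$-density of a new path of class $k$, given the learning sample. The
average risk is at least $p_0\,\E\int\min(f_1,f_2)\dd\bar P$. For $\bar P$-almost every path,
the values of $f_1$ and $f_2$ are independent and identically distributed, with mean one. So
$f_1f_2$ is the density of a probability measure $\mathbb Q$ with respect to
$\P\otimes\bar P$. By Jensen's inequality,
\[
\E\int\min(f_1,f_2)\dd\bar P=\E_{\mathbb Q}\frac1{\max(f_1,f_2)}
\geq\exp\Big(-2\,\E\int f_1(\log f_1)_+\dd\bar P\Big).
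\]
To conclude, use $x(\log x)_+\leq x\log x+1/e$, the identity
$I_n=\E\int f_1\log f_1\dd\bar P$, and $e^{-2/e}>0.47$.
\end{proof}

\subsection{The information carried by one edge}

The likelihood ratio of an excited node with respect to a Poisson process can have an infinite
second moment. The next lemma shows that this does not happen if the reference measure is the
product of the true marginals.

\begin{lemme}\label{lem:edge}
Let $S$ be a Poisson process of rate $\mu_-$ on $[0,T]$. Given $S$, let $N$ be a Poisson
process of intensity $\mu_-+a\sum_{t'\in S,\,t'<t}h(t-t')$. If $x:=aT\|h\|_\infty\leq1/2$, then
the law of $(S,N)$ has a density $\Lambda$ with respect to the product of its marginals, and
$\int\Lambda^2\leq e^{4x^2}$ under that product.
\end{lemme}

\begin{proof}
Group the points of $N$ into families. The children of each point of $S$ form one family, and
each immigrant forms a family of size one. Let $N^\circ$ be the process of non-empty families,
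with no record of their origin. Since $N$ is a function of $N^\circ$, it is enough to prove the
statement for $(S,N^\circ)$.

Give the families of size $k$ the measure $\mathrm df=\mathrm dt_1\cdots\mathrm dt_k/k!$. The
pairs made of a parent and its non-empty family form a Poisson process with density
\[
z(t',f)=\mu_-\,e^{-a\int_0^{T-t'}h}\prod_{t\in f}a\,h(t-t')\one\{t>t'\}.
\]
This process, the childless parents and the immigrants are independent. In particular,
$N^\circ$ is Poisson with density $\varrho(f)=\int z(t',f)\dd t'+\mu_-\one\{|f|=1\}$. Let
$Q:L^2(\mu_-\dd t')\to L^2(\varrho\dd f)$ be the operator defined by
$\ip{Q\phi}{\psi}=\iint\phi(t')\psi(f)z(t',f)\dd t'\dd f$. Its squared Hilbert--Schmidt norm is
$\iint z^2/(\mu_-\varrho)$. We have $z\leq\mu_-(a\|h\|_\infty)^{|f|}$. Using
$\varrho\geq\mu_-$ for $|f|=1$, and $\varrho=\int z\dd t'$ otherwise, we get
\[
\|Q\|_{\rm HS}^2\leq x^2+\sum_{k\geq2}\frac{x^k}{k!}\leq2x^2\leq\frac12 .
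\]
For bounded $\phi$, let $\mathcal E_S(\phi)=e^{-\mu_-\int\phi}\prod_{t'\in S}(1+\phi(t'))$, and
define $\mathcal E_{N^\circ}(\psi)$ in the same way. These variables span dense subspaces of
the $L^2$ spaces of $S$ and $N^\circ$. The Wiener--It\^o isometry onto the symmetric Fock space
maps $\mathcal E(\phi)$ to $(\phi^{\otimes k}/\sqrt{k!})_{k\geq0}$ \citep[Chapter~18]{LP}. The
generating functionals of the three independent Poisson processes give
\[
\E\big[\mathcal E_S(\phi)\,\mathcal E_{N^\circ}(\psi)\big]=e^{\ip{Q\phi}{\psi}}
=\sum_{k\geq0}\frac{\ip{Q^{\otimes k}\phi^{\otimes k}}{\psi^{\otimes k}}}{k!}.
\]
So the operator $F(S)\mapsto\E[F(S)\mid N^\circ]$ corresponds to $\bigoplus_kQ^{\otimes k}$
acting on symmetric tensors. Its squared Hilbert--Schmidt norm is at most
$\sum_k(2x^2)^k\leq e^{4x^2}$. The integral kernel of this operator is the required density.
\end{proof}

\subsection{A prior on networks}

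Let $M'=\lfloor M/2\rfloor$. Take integers $1\leq r\leq M'$ and $d\geq1$, and a weight $a>0$,
such that
\begin{equation}\label{eq:adm}
\ell:=\lfloor M'/d\rfloor\geq60,\qquad a\leq1,\qquad aT\|h\|_\infty\leq1/2,\qquad4ad\leq R .
\end{equation}
Fix $r$ nodes called targets. Among the other nodes, fix $d$ disjoint blocks of $\ell$ sources.
All baselines equal $\mu_-$. Each target receives one edge of weight $a$ from each block, and
there are no other edges. The prior $\pi$ is uniform over such networks in which no source has
more than $4d$ outgoing edges. They belong to $\Theta$ and have $rd$ edges.

Let $A_{-j}$ denote the rows of $A$ other than $j$. These rows saturate at most
$r/(4d)\leq\ell/2$ sources in each block. Therefore:
\begin{equation}\label{eq:free}
\begin{gathered}
\text{given $A_{-j}$, the $d$ parents of the target $j$ are independent,}\\
\text{and each is uniform on a set of at least $\ell/2$ sources.}
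\end{gathered}
\end{equation}

\begin{lemme}\label{lem:prior}
For this prior, $I_n\leq Ca^2rd\,e^{Cna^2}/\ell$. Moreover, two independent draws satisfy
$\|A_1-A_2\|^2\geq a^2rd$ with probability at least $1-e^{-rd}$.
\end{lemme}

\begin{proof}
By \eqref{eq:free}, the two draws share at least $rd/2$ edges with probability at most
$2^{rd}(2/\ell)^{rd/2}\leq e^{-rd}$. This proves the second claim.

Let $k=n+\lceil a^{-2}\rceil$, and let $P^{(k)}$ be the joint law of $k$ paths. Let $P_0$ be the
product over the nodes of the marginals of $\bar P$. By exchangeability, $I_i$ is
non-decreasing in $i$. Hence
\begin{equation}\label{eq:chain}
a^{-2}I_n\leq\sum_{i=0}^{k-1}I_i=\KL(P^{(k)}\|\bar P^{\otimes k})
\leq\KL(P^{(k)}\|P_0^{\otimes k}).
\end{equation}
Let $\mathbf N_j$ collect the $k$ trajectories of the target $j$, and let $\mathbf S$ collect
those of all the non-target nodes. The law of $\mathbf S$ given $A$ does not depend on $A$, and
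neither does the law of $\mathbf N_j$. Both are therefore the same under $P^{(k)}$ and under
$P_0^{\otimes k}$. Also, $\mathbf N_j$ is independent of the other targets given
$(\mathbf S,A_{-j})$. So the last term of \eqref{eq:chain} equals
\[
\sum_{j=1}^rI(\mathbf N_j;\mathbf S,\mathbf N_1,\dots,\mathbf N_{j-1})
\leq\sum_{j=1}^rI(\mathbf N_j;\mathbf S,A_{-j})=\sum_{j=1}^rI(\mathbf N_j;\mathbf S\mid A_{-j}).
\]
Fix $j$, and work conditionally on $A_{-j}$. Let $\mathbf S_b$ be the trajectories of block
$b$. Let $\mathbf N_j^b$ consist of the immigrants of $j$ and of its events triggered by block
$b$. By \eqref{eq:free}, the other blocks and the other events of $j$ are jointly independent
of $(\mathbf S_b,\mathbf N_j^b)$. The chain rule and the data processing inequality give
\[
I(\mathbf N_j;\mathbf S)\leq\sum_{b=1}^dI(\mathbf S_b;\mathbf N_j,\mathbf S_1,\dots,\mathbf S_{b-1})
\leq\sum_{b=1}^dI(\mathbf S_b;\mathbf N_j^b).
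\]
The density of $(\mathbf S_b,\mathbf N_j^b)$ with respect to the product of its marginals is an
average over the available sources. Each term is a product of $k$ copies of the density
$\Lambda$ of Lemma~\ref{lem:edge}. Under the product law, and given $\mathbf N_j^b$, these
terms are independent with mean one. As in the usual soft covering argument, we bound the
information by the $\chi^2$ divergence, which gives
$I(\mathbf S_b;\mathbf N_j^b)\leq2e^{Cka^2}/\ell$. Since $ka^2\leq na^2+2$, the first claim
follows from \eqref{eq:chain}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $c_0$ for the constant in the statement, and $\varepsilon=e^{-L}\leq p_0/5$. Fix
$\iota\in(0,1/2)$ with $(p_0/5)^{2\iota}\geq0.9$. It is enough to find a prior such that
\begin{equation}\label{eq:goal}
I_n\leq\iota L\qquad\text{and}\qquad\pi^{\otimes K}\big(\cP(s,\Delta)\big)\geq1-\varepsilon/2 .
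\end{equation}
Indeed, Lemma~\ref{lem:reduc} then bounds the average risk from below by
$0.47p_0\varepsilon^{2\iota}>2\varepsilon$. So the risk exceeds $3\varepsilon/2$ somewhere on
$\cP(s,\Delta)$. On that set the Bayes risk is at most $\varepsilon/2$ for $c_0$ small, by
Proposition~\ref{prop:bayes}.

Put $y=M^2L/(\bar s\Delta^2)\geq1$. Since $n\leq c_0n^*(L)$, one of the two following cases
holds.

\paragraph{First case: $n\leq2c_0ML/\Delta^4$.}
Let $A=0$ and $\mu_j=(\mu_-+\mu_+)/2+b\,\sigma_j$, where the $\sigma_j$ are independent uniform
signs and $b^2=\Delta^2/(MT)$. This parameter is in $\Theta$ for $c_0$ small. Two draws differ
on at least $M/4$ nodes, and so are at distance at least $\Delta$, except with probability
$e^{-M/8}$. As $M\geq L/c_0^2$, the second part of \eqref{eq:goal} holds.

Consider one node. Let $p_\pm$ be the densities of $n$ trajectories given its sign, and set
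\[
\chi_n=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\leq\int(\sqrt{p_+}-\sqrt{p_-})^2\leq Cnb^2 .
\]
The posterior mean $\w\sigma$ of the sign satisfies $\E\w\sigma^2=\chi_n$. The $\chi^2$
divergence of the predictive law from the marginal law is $\w\sigma^2\chi_1$. Summing over the
independent nodes, we get $I_n\leq M\chi_n\chi_1\leq Cn\Delta^4/M\leq Cc_0L$. This is at most
$\iota L$ for $c_0$ small.

\paragraph{Second case: $n\leq2c_0(\bar s/\Delta^2)\log(ey)$.}
We first fix a small constant $\zeta\in(0,1)$, and then take $c_0$ small in terms of $\zeta$.
The hypotheses imply $\bar s\geq\Delta^2/c_0$ and $M\geq\Delta^2\geq L/c_0$. We use the network
prior with
\[
r=\min(M',\lfloor\zeta\bar s\rfloor),\qquad d=\lfloor\zeta\bar s/r\rfloor,\qquad
a^2=\Delta^2/(rd).
\]
Then $\zeta\bar s/2\leq rd\leq\zeta\bar s\leq s$ and $a^2\leq2c_0/\zeta$.

If $d=1$, then $\ell=M'\geq M/3$. Since $y\leq c_0L^2M^2/\Delta^4$, this gives
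$\Delta^2/\ell\leq3L\sqrt{c_0/y}$. If $d\geq2$, then $r=M'$. Using $\bar s\leq M^2/\Delta^2$,
we find
\[
ad=\frac{\Delta\sqrt{rd}}{M'}\leq3\sqrt\zeta,\qquad
\ell\geq\frac{M'^2}{2rd}\geq\frac{M^2}{18\zeta\bar s}\geq\frac{\Delta^2}{18},\qquad
\frac{\Delta^2}{\ell}\leq\frac{18\zeta L}{y}.
\]
In both situations \eqref{eq:adm} holds, and
$\Delta^2/\ell\leq18(\zeta+\sqrt{c_0})L/\sqrt y$. Moreover, $na^2\leq(4c_0/\zeta)\log(ey)$. So
the exponential factor in Lemma~\ref{lem:prior} is at most $\sqrt{ey}$, and
\[
I_n\leq C(\zeta+\sqrt{c_0})L\leq\iota L .
\]
Finally, $rd\geq\Delta^2\geq L/c_0$. By the same lemma, the $K$ draws are $\Delta$-separated
except with probability $K^2e^{-L/c_0}\leq\varepsilon/2$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:support}}

The condition $1\leq c\log M$ allows us to assume that $M$ is large. Draw the $K$ parameters
independently from the network prior with $d=1$, $r=M'$ and the weight $a$ of the statement.
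Let $\w S_j=\{l:(j,l)\in\w S\}$. For a target $j$, let $\Omega_j$ be the event that
$|\w S_j|\leq M^{2/3}$ and that $\w S_j$ contains the parent of $j$ in class $1$.

Let $\mathbb Q_j$ be the joint law of the parameters and the data after the $n$ trajectories of
$j$ in class $1$ are replaced by an independent copy. Under $\mathbb Q_j$, given the data and
the other rows of $A_1$, the parent of $j$ is uniform on at least $M/6$ sources, by
\eqref{eq:free}. Hence $\mathbb Q_j(\Omega_j)\leq6M^{-1/3}$. The density of the true law with
respect to $\mathbb Q_j$ is a product of $n$ copies of $\Lambda$. By Lemma~\ref{lem:edge} and
the Cauchy--Schwarz inequality,
\[
\P(\Omega_j)\leq\big(6e^{Cn}M^{-1/3}\big)^{1/2}\leq CM^{-1/12}
\]
for $n\leq c\log M$. At most $M^{5/6}$ rows have $|\w S_j|>M^{2/3}$. So the prior average of
$\E|\w S\cap\operatorname{supp}(A_1)|$ is at most $CM^{11/12}$. By Lemma~\ref{lem:prior}, the
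set $\cP(M,\Delta)$ has prior probability at least $1/2$. It thus contains a parameter with the
required properties. \qed

\begin{thebibliography}{99}\small
\bibitem[Bacry et~al.(2020)]{BBGM} Bacry, E., Bompaire, M., Ga\"iffas, S., and Muzy, J.-F.
(2020). Sparse and low-rank multivariate Hawkes processes. \emph{J. Mach. Learn. Res.}, 21.
\bibitem[Bacry and Muzy(2016)]{BM} Bacry, E. and Muzy, J.-F. (2016). First- and second-order
statistics characterization of Hawkes processes and non-parametric estimation.
\emph{IEEE Trans. Inform. Theory}, 62.
\bibitem[Bobkov and G\"otze(1999)]{BG} Bobkov, S.~G. and G\"otze, F. (1999). Exponential
integrability and transportation cost related to logarithmic Sobolev inequalities.
\emph{J. Funct. Anal.}, 163.
\bibitem[Denis et~al.(2024)]{DDLS} Denis, C., Dion-Blanc, C., Lacoste, R.~E., and Sansonnet, L.
(2024). ERM-Lasso classification algorithm for Multivariate Hawkes Processes paths.
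arXiv:2407.11455.
\bibitem[Denis et~al.(2022)]{DDS} Denis, C., Dion-Blanc, C., and Sansonnet, L. (2022).
Multiclass classification for Hawkes processes. In \emph{Uncertainty in Artificial
Intelligence}.
\bibitem[Donoho and Jin(2008)]{DJ} Donoho, D. and Jin, J. (2008). Higher criticism
thresholding: optimal feature selection when useful features are rare and weak.
\emph{Proc. Natl. Acad. Sci. USA}, 105.
\bibitem[Gangrade et~al.(2020)]{GNS} Gangrade, A., Nazer, B., and Saligrama, V. (2020). Limits
on testing structural changes in Ising models. arXiv:2011.03678.
\bibitem[Gerber and Polyanskiy(2022)]{GP} Gerber, P.~R. and Polyanskiy, Y. (2022).
Likelihood-free hypothesis testing. arXiv:2211.01126.
\bibitem[Hansen et~al.(2015)]{HRR} Hansen, N.~R., Reynaud-Bouret, P., and Rivoirard, V. (2015).
Lasso and probabilistic inequalities for multivariate point processes. \emph{Bernoulli}, 21.
\bibitem[Hawkes(1971)]{H71} Hawkes, A.~G. (1971). Spectra of some self-exciting and mutually
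exciting point processes. \emph{Biometrika}, 58.
\bibitem[Hawkes and Oakes(1974)]{HO} Hawkes, A.~G. and Oakes, D. (1974). A cluster process
representation of a self-exciting process. \emph{J. Appl. Probab.}, 11.
\bibitem[Huang and Meyn(2012)]{HM} Huang, D. and Meyn, S. (2012). Classification with
high-dimensional sparse samples. arXiv:1202.1574.
\bibitem[Ingster et~al.(2009)]{IPT} Ingster, Y.~I., Pouet, C., and Tsybakov, A.~B. (2009).
Sparse classification boundaries. arXiv:0903.4807.
\bibitem[Jovanovi\'c et~al.(2015)]{JHR} Jovanovi\'c, S., Hertz, J., and Rotter, S. (2015).
Cumulants of Hawkes point processes. \emph{Phys. Rev. E}, 91.
\bibitem[Lacoste(2025)]{Lac} Lacoste, R.~E. (2025). Sparklen: a statistical learning toolkit
for high-dimensional Hawkes processes in Python. arXiv:2502.18979.
\bibitem[Last and Penrose(2017)]{LP} Last, G. and Penrose, M. (2017). \emph{Lectures on the
Poisson Process}. Cambridge University Press.
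\bibitem[Linkerh\"agner et~al.(2026)]{Lin} Linkerh\"agner, J., Bortolasi, M., Baldassari, L.,
de~Hoop, M.~V., and Dokmani\'c, I. (2026). On minimal observation time for recovering latent
Hawkes networks. arXiv:2605.08400.
\bibitem[Meng and Rei{\ss}(2026)]{MR} Meng, S. and Rei{\ss}, M. (2026). Fast rates for the
classification of Ornstein--Uhlenbeck paths. arXiv:2610.39726.
\bibitem[Moryoussef and Kipnis(2026)]{MK} Moryoussef, G. and Kipnis, A. (2026). Multiclass
classification with rare useful features: fundamental limits and the optimality of diversity
pursuit higher criticism thresholding. arXiv:2611.02255.
\bibitem[Mossel and Sridhar(2026)]{MS} Mossel, E. and Sridhar, A. (2026). Detecting mutual
excitations in non-stationary Hawkes processes. arXiv:2601.11717.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric
Estimation}. Springer.
\bibitem[Wang et~al.(2021)]{WWY} Wang, W., Wu, J., and Yao, Z. (2021). High dimensional
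quadratic discriminant analysis: optimality and phase transitions. arXiv:2108.10802.
\bibitem[Wu(2000)]{Wu} Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson
point processes and several applications. \emph{Probab. Theory Related Fields}, 118.
\end{thebibliography}

\end{document}
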